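\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Bh}{\hat B}
\newcommand{\Eh}{\hat E}
\newcommand{\smin}{\underline{\sigma}}
\newcommand{\smax}{\bar{\sigma}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Id}{Id}

\title{A short proof of sup-norm rates and support recovery\\
for square-root Lasso estimators}
\author{Claude}
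\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Square-root Lasso estimators fit a sparse linear model by penalizing a norm of the
residuals rather than its square. Massias, Bertrand, Gramfort and Salmon (2020)
obtained sup-norm rates and support recovery for four of them: the multitask and
multivariate versions, with and without smoothing. We give a short, self-contained
proof of these results. The main observation is that the smoothed multivariate
estimator is an ordinary multitask Lasso run on perturbed data, and that the
perturbation obeys a deterministic bound. No information on the spectrum of the noise
is then needed, and the only probabilistic tool is a tail bound for the norm of a
Gaussian vector. The constant improves, and the number of tasks no longer has to
exceed the number of samples.
\end{abstract}

\section{Introduction}

The square-root Lasso \citep{BCW11} was designed so that its regularization parameter
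$\lambda$ can be chosen without knowing the noise level. With $q$ tasks, observations
$Y\in\R^{n\times q}$ and a design $X\in\R^{n\times p}$, it has two natural analogues.
The \emph{multitask} square-root Lasso measures the residuals in Frobenius norm:
\begin{equation}\label{pb:mt}
\min_{B\in\R^{p\times q}}\ \frac{\norm{Y-XB}_F}{\sqrt{nq}}+\lambda\norm{B}_{2,1}.
\end{equation}
The \emph{multivariate} square-root Lasso \citep{vdGS16} uses the nuclear norm:
\begin{equation}\label{pb:mv}
\min_{B\in\R^{p\times q}}\ \frac{\norm{Y-XB}_*}{\sqrt{nq(n\wedge q)}}
+\lambda\norm{B}_{2,1}.
\end{equation}
Each has a smoothed version, easier to solve numerically, in which a scale is estimated
along with $B$ \citep{Ndiaye17,MFGS18,MBGS20}. For $0<\smin\le\smax$, these are
\begin{align}
\min_{B,\ \sigma\ge\smin}\ &\frac{\norm{Y-XB}_F^2}{2nq\sigma}+\frac{\sigma}{2}
+\lambda\norm{B}_{2,1},\label{pb:smt}\\
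\min_{B,\ \smin\Id_n\preceq S\preceq\smax\Id_n}\
&\frac{\norm{Y-XB}_{S^{-1}}^2}{2nq}+\frac{\Tr S}{2n}
+\lambda\norm{B}_{2,1}.\label{pb:smv}
\end{align}
The main results of \citet[Sec.~2 and 3]{MBGS20} are two propositions, which bound the
largest row error of these four estimators and recover the support by thresholding.
We reprove both in full, by a shorter route.

\paragraph{Related works}
The framework is due to \citet{Lounici08} for the Lasso, and to \citet{LPGT11} for
several tasks. Following it, \citet{MBGS20} pass from incoherence to a restricted
eigenvalue bound, then to Frobenius, $\ell_{2,1}$ and finally sup-norm estimates. It is
known that this detour can be avoided: incoherence controls the sup-norm directly on the
usual cone (\citealp{GT11}; see \citealp[Eq.~(10)]{RT13}, and \citealp{YZ10,CLW16} for
related conditions). Our Lemma~\ref{lem:main} is that argument, applied to rows.
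Our treatment of \eqref{pb:mt} and \eqref{pb:smt} likewise condenses standard ideas,
found in \citet{BCW11}, \citet{BLS14}, \citet[Lemma~3.1]{vdG16} and \citet{MBGS20}.

These shortcuts leave untouched the heavier half of the analysis, which concerns
\eqref{pb:mv} and \eqref{pb:smv}. There \citet{MBGS20} bound all the singular values of
the noise from both sides, using the matrix concentration inequalities of
\citet{GiTr11}, in order to differentiate the nuclear norm at the noise matrix. This
costs a term $2ne^{-q/(64n)}$ in the failure probability. We know of no other proof of
their multivariate result. \citet{Molstad22} gives Frobenius norm bounds for
\eqref{pb:mv} when $q<n$, and the recent work of \citet{KLKW26} is about algorithms.

Our contributions are as follows (see also Table~\ref{tab:summary}).
\begin{itemize}
\item We reduce \eqref{pb:smv} to a multitask Lasso (Lemma~\ref{lem:perturb}), and treat
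\eqref{pb:mv} with the triangle inequality. This is the new part of the proof. It removes
both the random matrix theory and the differentiation of spectral functions.
\item As a by-product, the term $2ne^{-q/(64n)}$ disappears, as do the rank assumption
on the residuals of \eqref{pb:mv} and the condition tying $\smin$ to the noise level in
\eqref{pb:smv}.
\end{itemize}

\begin{table}[t]
\centering\small
\caption{Ingredients of the two proofs.}\label{tab:summary}
\medskip
\begin{tabular}{lll}
\toprule
Step & \citet{MBGS20} & This paper\\
\midrule
Noise & Gaussian Lipschitz concentration, $\chi^2$ tails, & one scalar Chernoff bound\\
 & two matrix concentration inequalities & \\
Cone for \eqref{pb:mv} & nuclear norm subdifferential, noise spectrum & triangle inequality\\
Cone for \eqref{pb:smv} & nuclear norm subdifferential, noise spectrum & perturbed least squares\\
Design & restricted eigenvalue, $\ell_2$ and $\ell_1$ bounds & direct bound (known)\\
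\bottomrule
\end{tabular}
\end{table}

\paragraph{Notation}
We write $M_{j:}$ and $M_{:j}$ for the rows and columns of a matrix $M$. The sum and the
maximum of the Euclidean norms of its rows are $\norm{M}_{2,1}$ and
$\norm{M}_{2,\infty}$; these two norms are dual for $\ip{M}{N}=\Tr M^\top N$. The
spectral norm is $\norm{M}_2$, and $\norm{M}_{S^{-1}}^2=\Tr M^\top S^{-1}M$.

\paragraph{Model}
We observe $Y=XB^*+E$, with $X$ deterministic. The non-zero rows of $B^*$ are indexed by
$\cS^*$, and $s\ge1$ is an integer with $|\cS^*|\le s$. Throughout, $\Bh$ is any solution
of the problem under study, and
\[
\Delta=\Bh-B^*,\qquad \Eh=Y-X\Bh=E-X\Delta .
\]
The two standing assumptions and the value of $\lambda$ are those of \citet{MBGS20}.

\begin{assumption}\label{as:noise}
The noise $E$ has independent $\cN(0,\sigma^{*2})$ entries, with $\sigma^*>0$.
\end{assumption}

\begin{assumption}\label{as:inco}
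For some $\alpha>1$, the matrix $\Psi=X^\top X/n$ has unit diagonal and off-diagonal
entries at most $1/(7\alpha s)$ in absolute value.
\end{assumption}

For a fixed $A\ge\sqrt2$ we take
\begin{equation}\label{eq:lambda}
\lambda=\frac{2\sqrt2}{\sqrt{nq}}\Big(1+A\sqrt{\frac{\log p}{q}}\Big),
\qquad\text{so that}\qquad \frac1{\sqrt{nq}}\le\frac{\lambda}{2\sqrt2}.
\end{equation}

\subsection{Motivation and general proof structure}

Fix any constant $C\ge1+\frac{4}{7\alpha-4}$. The value $C=1+\frac{16}{7(\alpha-1)}$ of
\citet{MBGS20} is admissible, and so is $C=7/3$, whatever $\alpha$. Each estimator comes
with an assumption involving a parameter $\eta$. With $\tau=C(3+\eta)\lambda\sigma^*$,
the two statements to be proved are
\begin{gather}
\tfrac1q\norm{\Bh-B^*}_{2,\infty}\le\tau,\label{eq:rate}\\
\min_{j\in\cS^*}\tfrac1q\norm{B^*_{j:}}_2>2\tau
\quad\Longrightarrow\quad
\big\{j:\tfrac1q\norm{\Bh_{j:}}_2>\tau\big\}=\cS^*.\label{eq:supp}
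\end{gather}
Randomness enters through two events, the second of which is used only in
Section~\ref{sec:mt}:
\[
\cA=\Big\{\frac{\norm{X^\top E}_{2,\infty}}{nq}\le\frac{\lambda\sigma^*}{2\sqrt2}\Big\},
\qquad
\cB=\Big\{\frac{\sigma^*}{\sqrt2}\le\frac{\norm{E}_F}{\sqrt{nq}}\le2\sigma^*\Big\}.
\]
Both concern norms of Gaussian vectors, and Appendix~\ref{app:conc} shows that
\begin{equation}\label{eq:proba}
\bbP(\cA^c)\le p^{1-A^2/2},\qquad \bbP(\cB^c)\le2e^{-nq/24}.
\end{equation}
The rest is deterministic. For each estimator we check two inequalities:
\begin{align}
\norm{\Bh}_{2,1}-\norm{B^*}_{2,1}&\le\tfrac12\norm{\Delta}_{2,1},\tag{H1}\label{H1}\\
\norm{X^\top\Eh}_{2,\infty}&\le nq\lambda(2+\eta)\sigma^*.\tag{H2}\label{H2}
\end{align}

\subsection{Preliminary lemma}

\begin{lemma}\label{lem:main}
Under Assumption~\ref{as:inco} and on $\cA$, \eqref{H1} and \eqref{H2} imply
\eqref{eq:rate} and \eqref{eq:supp}.
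\end{lemma}

\begin{proof}
The difference $\norm{\Bh_{j:}}_2-\norm{B^*_{j:}}_2$ equals $\norm{\Delta_{j:}}_2$ for
$j\notin\cS^*$, and is at least $-\norm{\Delta_{j:}}_2$ for $j\in\cS^*$. The left side of
\eqref{H1} is thus at least $\norm{\Delta}_{2,1}-2s\norm{\Delta}_{2,\infty}$, whence
$\norm{\Delta}_{2,1}\le4s\norm{\Delta}_{2,\infty}$. Since
$\Delta=\frac1nX^\top(E-\Eh)-(\Psi-\Id_p)\Delta$,
\[
\norm{\Delta}_{2,\infty}
\le q(3+\eta)\lambda\sigma^*+\frac{\norm{\Delta}_{2,1}}{7\alpha s}
\le q(3+\eta)\lambda\sigma^*+\frac{4}{7\alpha}\norm{\Delta}_{2,\infty}.
\]
This gives \eqref{eq:rate}, because $(1-\frac4{7\alpha})^{-1}\le C$. Consequently
$\frac1q\norm{\Bh_{j:}}_2$ is at most $\tau$ when $B^*_{j:}=0$, and exceeds $\tau$ when
$\frac1q\norm{B^*_{j:}}_2>2\tau$, which is \eqref{eq:supp}.
\end{proof}

We use Fermat's rule for quadratic losses only. If, for some $S\succ0$, $\Bh$ minimizes
$B\mapsto\frac1{2nq}\norm{Y-XB}^2_{S^{-1}}+\lambda\norm{B}_{2,1}$, then
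$X^\top S^{-1}\Eh/(nq\lambda)$ is a subgradient of $\norm{\cdot}_{2,1}$ at $\Bh$. Hence
\begin{equation}\label{eq:fermat}
\norm{X^\top S^{-1}\Eh}_{2,\infty}\le nq\lambda,
\qquad
nq\lambda\big(\norm{\Bh}_{2,1}-\norm{B^*}_{2,1}\big)\le\ip{S^{-1}\Eh}{X\Delta}.
\end{equation}

\section{Multitask square-root Lasso}\label{sec:mt}

As in \citet{MBGS20}, the signal is assumed not to be too large relative to the noise.

\begin{assumption}\label{as:signal}
The number $\eta>0$ satisfies $\lambda\norm{B^*}_{2,1}\le\eta\sigma^*$.
\end{assumption}

\begin{proposition}\label{prop:mt}
Let $\Bh$ solve \eqref{pb:mt}, or \eqref{pb:smt} with $\smin\le\sigma^*/\sqrt2$. Under
Assumptions~\ref{as:noise}, \ref{as:inco} and~\ref{as:signal}, \eqref{eq:rate} and
\eqref{eq:supp} hold on $\cA\cap\cB$, hence with probability at least
$1-p^{1-A^2/2}-2e^{-nq/24}$.
\end{proposition}

This contains the result of \citet[Sec.~2]{MBGS20}, where the last term has the factor
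$1+e^2$ in place of $2$.

\begin{proof}
Let $r=\norm{E}_F/\sqrt{nq}$ and $\hat r=\norm{\Eh}_F/\sqrt{nq}$, and set $\smin=0$ for
\eqref{pb:mt}. In both problems the loss is $h(\norm{Y-XB}_F/\sqrt{nq})$, where
$h(t)=\inf_{\sigma>\smin}(\frac{t^2}{2\sigma}+\frac\sigma2)$. We have $h(t)\ge t$, with
equality for $t\ge\smin$, in particular for $t=r$. Comparing $\Bh$ with $B^*$ gives
\begin{equation}\label{eq:basic}
\hat r+\lambda\norm{\Bh}_{2,1}\le r+\lambda\norm{B^*}_{2,1}\le(2+\eta)\sigma^*.
\end{equation}
By the Cauchy--Schwarz inequality and $r\ge\sigma^*/\sqrt2$,
\[
\hat r\ \ge\ \frac{\ip{E}{\Eh}}{nqr}\ =\ r-\frac{\ip{X^\top E}{\Delta}}{nqr}
\ \ge\ r-\frac\lambda2\norm{\Delta}_{2,1},
\]
and \eqref{eq:basic} yields \eqref{H1}. If $\Eh=0$, \eqref{H2} is trivial. Otherwise the
infimum defining $h(\hat r)$ is the value at $\hat\sigma=\max(\hat r,\smin)>0$, so $\Bh$
remains optimal when $\sigma$ is frozen at $\hat\sigma$. By \eqref{eq:basic},
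$\hat\sigma\le(2+\eta)\sigma^*$, and \eqref{eq:fermat} with $S=\hat\sigma\Id_n$ yields
\eqref{H2}. Lemma~\ref{lem:main} concludes.
\end{proof}

\paragraph{Single task case}
This proof uses the value of $\lambda$ only through $\bbP(\cA^c)$. For $q=1$ and
$\lambda=A\sqrt{2(\log p)/n}$, the standard normal bound $\bbP(|g|>t)\le e^{-t^2/2}$
gives $\bbP(\cA^c)\le p^{1-A^2/8}$. The single task refinement of
\citet[App.~C]{MBGS20}, which has the larger factor $2(2+\eta)$ in place of $3+\eta$,
therefore follows as well.

\section{Multivariate square-root Lasso}\label{sec:mv}

The next lemma compares the reweighted residuals $\smax\hat S^{-1}\Eh$ of \eqref{pb:smv}
with the plain residuals $\Eh$. If $P$ is their difference, Fermat's rule for
\eqref{pb:smv} is exactly that of the multitask Lasso with observations $Y+P$ and
parameter $\lambda\smax$. Pseudo-observations of this kind are classical in robust
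regression \citep{Huber81}. The point here is that $P$ is bounded, whatever the data.

\begin{lemma}\label{lem:perturb}
Let the columns of $X$ have norm $\sqrt n$, and let $\Bh$ solve \eqref{pb:smv}. There is
an $\hat S$ such that $(\Bh,\hat S)$ is optimal and, with $P=\smax\hat S^{-1}\Eh-\Eh$,
\[
\norm{X^\top P}_{2,\infty}\le\sqrt{nq}\,\smax,
\qquad
\norm{X^\top\Eh}_{2,\infty}\le nq\lambda\smax .
\]
\end{lemma}

The clipping formula for $\hat S$ below and the second bound are in
\citet[Prop.~2]{MFGS18} and \citet[Sec.~3]{MBGS20}; we include their short proofs. The
first bound is the one that replaces matrix concentration. Its closest antecedent is the
dual constraint $\norm{\hat S^{-1}\Eh}_2\le\sqrt q$, valid when $\smax=\infty$
\citep[Thm.~1]{MFGS18}.

\begin{proof}
Write $\frac1q\Eh\Eh^\top=\sum_{i=1}^n\gamma_i^2u_iu_i^\top$, with $(u_i)$ orthonormal and
$\gamma_i\ge0$. Let $\sigma_i$ be the point of $[\smin,\smax]$ nearest to $\gamma_i$, and
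$\hat S=\sum_i\sigma_iu_iu_i^\top$. For any feasible $S$, we have
$t_i=u_i^\top Su_i\in[\smin,\smax]$, and $u_i^\top S^{-1}u_i\ge1/t_i$ by Cauchy--Schwarz.
Thus
\[
\tfrac1q\norm{\Eh}^2_{S^{-1}}+\Tr S
\ \ge\ \sum_i\Big(\frac{\gamma_i^2}{t_i}+t_i\Big)
\ \ge\ \sum_i\Big(\frac{\gamma_i^2}{\sigma_i}+\sigma_i\Big),
\]
with equality at $S=\hat S$. So $(\Bh,\hat S)$ is optimal.

Now $P=\sum_ic_iu_iu_i^\top\Eh$ with $c_i=\smax/\sigma_i-1\ge0$. Either
$\gamma_i\ge\smax$ and $c_i=0$, or $\gamma_i\le\sigma_i$; in both cases
$c_i\gamma_i\le\smax$. The vectors $u_i^\top\Eh$ are orthogonal, with norms
$\sqrt q\,\gamma_i$. For a column $x$ of $X$, therefore,
\begin{align*}
\norm{x^\top P}_2^2&=q\sum_ic_i^2\gamma_i^2\ip{x}{u_i}^2\le nq\smax^2,\\
\norm{x^\top\Eh}_2^2&\le q\sum_i(1+c_i)^2\gamma_i^2\ip{x}{u_i}^2
=\smax^2\norm{x^\top\hat S^{-1}\Eh}_2^2\le(nq\lambda\smax)^2,
\end{align*}
where the last step is \eqref{eq:fermat}.
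\end{proof}

Each of the two estimators has its own assumption.

\begin{assumption}\label{as:res}
For \eqref{pb:mv}: $\norm{\Eh}_2\le\sqrt q\,(2+\eta)\sigma^*$.
\end{assumption}

\begin{assumption}\label{as:smooth}
For \eqref{pb:smv}: $\smax=(2+\eta)\sigma^*$ with $\eta\ge1$.
\end{assumption}

Assumption~\ref{as:res} bears on a random matrix. We argue outcome by outcome, so it may
be read either as an almost sure hypothesis or as an event to be intersected with $\cA$.

\begin{proposition}\label{prop:mv}
Let Assumptions~\ref{as:noise} and~\ref{as:inco} hold. Let $\Bh$ solve \eqref{pb:mv} with
$q\ge n$ under Assumption~\ref{as:res}, or \eqref{pb:smv} with any $n,q$ under
Assumption~\ref{as:smooth}. Then \eqref{eq:rate} and \eqref{eq:supp} hold on $\cA$, hence
with probability at least $1-p^{1-A^2/2}$.
\end{proposition}

This contains the result of \citet[Sec.~3]{MBGS20}. They further assume that
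$\Eh^\top\Eh$ is invertible for \eqref{pb:mv}, and that $\smin\le\sigma^*/\sqrt2$ for
\eqref{pb:smv}. Their probability is $1-p^{1-A^2/2}-2ne^{-cq/n}$ for some $c\ge1/64$,
which is equivalent to the claim with $c=1/64$. That number is negative when $q<n$, so
nothing is lost by taking $q\ge n$ for \eqref{pb:mv}. Appendix~\ref{app:few} covers
$q<n$ all the same.

\begin{proof}
By Lemma~\ref{lem:main}, it suffices to check \eqref{H1} and \eqref{H2}.

\emph{Problem \eqref{pb:mv}.} The matrix $X\Delta=\sum_jX_{:j}\Delta_{j:}$ is a sum of
matrices of rank at most one, so $\norm{X\Delta}_*\le\sqrt n\,\norm{\Delta}_{2,1}$.
Comparing $\Bh$ with $B^*$ and using \eqref{eq:lambda},
\begin{equation}\label{eq:triangle}
\lambda\big(\norm{\Bh}_{2,1}-\norm{B^*}_{2,1}\big)
\le\frac{\norm{E}_*-\norm{\Eh}_*}{n\sqrt q}
\le\frac{\norm{X\Delta}_*}{n\sqrt q}
\le\frac{\norm{\Delta}_{2,1}}{\sqrt{nq}}
\le\frac\lambda2\norm{\Delta}_{2,1},
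\end{equation}
which is \eqref{H1}. Next,
$\norm{X^\top\Eh}_{2,\infty}\le\sqrt n\,\norm{\Eh}_2\le\sqrt{nq}\,(2+\eta)\sigma^*$, which
gives \eqref{H2} since $\sqrt{nq}\le nq\lambda$.

\emph{Problem \eqref{pb:smv}.} The second bound of Lemma~\ref{lem:perturb} is \eqref{H2}.
For \eqref{H1}, insert $\smax\hat S^{-1}\Eh=E+P-X\Delta$ in \eqref{eq:fermat}, then use
$\cA$, the first bound of Lemma~\ref{lem:perturb} and \eqref{eq:lambda}:
\[
\norm{\Bh}_{2,1}-\norm{B^*}_{2,1}
\le\frac{\ip{X^\top(E+P)}{\Delta}-\norm{X\Delta}_F^2}{nq\lambda\smax}
\le\frac{\sigma^*+\smax}{2\sqrt2\,\smax}\,\norm{\Delta}_{2,1}.
\]
As $\smax\ge3\sigma^*$, the last fraction is at most $\sqrt2/3<1/2$.
\end{proof}

\begin{remark}
The proof also shows the limits of the statement, in its original form as in ours.
Comparing $\Bh$ with $0$ instead of $B^*$ in \eqref{eq:triangle} gives
$\norm{\Bh}_{2,1}\le\frac12\norm{\Bh}_{2,1}$. So for $q\ge n$ and $\lambda$ as in
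\eqref{eq:lambda}, the solution of \eqref{pb:mv} is always $0$, and
Assumption~\ref{as:res} can hold on $\cA$ only if $B^*$ is small. Problem~\eqref{pb:smv}
escapes this thanks to the constraint $S\preceq\smax\Id_n$, and its guarantee covers
arbitrarily large signals. However, its effective parameter $\lambda\smax$ is tied to the
noise level by Assumption~\ref{as:smooth}.
\end{remark}

\paragraph{Conclusion}
The guarantees of \citet{MBGS20} follow from the two inequalities \eqref{H1} and
\eqref{H2}, each of which takes a few lines per estimator. In the multivariate case they
hold on the event that is already needed for the multitask Lasso, and the spectrum of the
noise plays no role.

\begin{thebibliography}{99}
\small

\bibitem[Belloni et~al.(2011)]{BCW11}
A.~Belloni, V.~Chernozhukov, and L.~Wang.
Square-root Lasso: pivotal recovery of sparse signals via conic programming.
\emph{Biometrika}, 98(4):791--806, 2011.

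\bibitem[Bunea et~al.(2014)]{BLS14}
F.~Bunea, J.~Lederer, and Y.~She.
The group square-root Lasso: theoretical properties and fast algorithms.
\emph{IEEE Trans. Inf. Theory}, 60(2):1313--1325, 2014.

\bibitem[Chichignoud et~al.(2016)]{CLW16}
M.~Chichignoud, J.~Lederer, and M.~J. Wainwright.
A practical scheme and fast algorithm to tune the Lasso with optimality guarantees.
\emph{J. Mach. Learn. Res.}, 17, 2016. arXiv:1410.0247.

\bibitem[Dasgupta and Gupta(2003)]{DG03}
S.~Dasgupta and A.~Gupta.
An elementary proof of a theorem of Johnson and Lindenstrauss.
\emph{Random Structures \& Algorithms}, 22(1):60--65, 2003.

\bibitem[Gautier and Tsybakov(2011)]{GT11}
E.~Gautier and A.~B. Tsybakov.
High-dimensional instrumental variables regression and confidence sets.
arXiv:1105.2454, 2011.

\bibitem[Gittens and Tropp(2011)]{GiTr11}
A.~Gittens and J.~A. Tropp.
Tail bounds for all eigenvalues of a sum of random matrices.
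arXiv:1104.4513, 2011.

\bibitem[Huber(1981)]{Huber81}
P.~J. Huber. \emph{Robust Statistics}. Wiley, 1981.

\bibitem[Kim et~al.(2026)]{KLKW26}
D.~Kim, S.~Lee, T.~Kim, and J.-H. Won.
A unified semismooth Newton approach to multitask and multivariate square-root Lasso
problems. arXiv:2612.48495, 2026.

\bibitem[Lounici(2008)]{Lounici08}
K.~Lounici.
Sup-norm convergence rate and sign concentration property of Lasso and Dantzig estimators.
\emph{Electron. J. Stat.}, 2:90--102, 2008.

\bibitem[Lounici et~al.(2011)]{LPGT11}
K.~Lounici, M.~Pontil, S.~van de Geer, and A.~B. Tsybakov.
Oracle inequalities and optimal inference under group sparsity.
\emph{Ann. Statist.}, 39(4):2164--2204, 2011.

\bibitem[Massias et~al.(2018)]{MFGS18}
M.~Massias, O.~Fercoq, A.~Gramfort, and J.~Salmon.
Generalized concomitant multi-task Lasso for sparse multimodal regression.
In \emph{AISTATS}, 2018. arXiv:1705.09778.

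\bibitem[Massias et~al.(2020)]{MBGS20}
M.~Massias, Q.~Bertrand, A.~Gramfort, and J.~Salmon.
Support recovery and sup-norm convergence rates for sparse pivotal estimation.
In \emph{AISTATS}, PMLR 108:2655--2665, 2020. arXiv:2001.05401.

\bibitem[Molstad(2022)]{Molstad22}
A.~J. Molstad.
New insights for the multivariate square-root Lasso.
\emph{J. Mach. Learn. Res.}, 23(66):1--52, 2022.

\bibitem[Ndiaye et~al.(2017)]{Ndiaye17}
E.~Ndiaye, O.~Fercoq, A.~Gramfort, V.~Lecl\`ere, and J.~Salmon.
Efficient smoothed concomitant Lasso estimation for high dimensional regression.
\emph{J. Phys.: Conf. Ser.}, 904:012006, 2017.

\bibitem[Rosenbaum and Tsybakov(2013)]{RT13}
M.~Rosenbaum and A.~B. Tsybakov.
Improved matrix uncertainty selector.
\emph{IMS Collections}, 9, 2013. arXiv:1112.4413.

\bibitem[van de Geer(2016)]{vdG16}
S.~van de Geer. \emph{Estimation and Testing under Sparsity}.
Lecture Notes in Mathematics 2159. Springer, 2016.

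\bibitem[van de Geer and Stucky(2016)]{vdGS16}
S.~van de Geer and B.~Stucky.
$\chi^2$-confidence sets in high-dimensional regression.
In \emph{Statistical Analysis for High-Dimensional Data}, pages 279--306. Springer, 2016.

\bibitem[Ye and Zhang(2010)]{YZ10}
F.~Ye and C.-H. Zhang.
Rate minimaxity of the Lasso and Dantzig selector for the $\ell_q$ loss in $\ell_r$ balls.
\emph{J. Mach. Learn. Res.}, 11:3519--3540, 2010.

\end{thebibliography}

\appendix

\section{Concentration inequalities}\label{app:conc}

The following is the classical Chernoff bound for the $\chi^2$ law.

\begin{lemma}\label{lem:chi}
Let $g\sim\cN(0,\Id_d)$ and $t\ge0$. Each of the events $\{\norm{g}_2>\sqrt d+t\}$ and
$\{\norm{g}_2<\sqrt d-t\}$ has probability at most $e^{-t^2/2}$.
\end{lemma}

\begin{proof}
Let $\rho=1+t/\sqrt d$ for the first event and $\rho=1-t/\sqrt d$ for the second. We may
assume $\rho>0$, since the event is otherwise empty. On the event,
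$(1-\rho^{-2})\norm{g}_2^2\ge(\rho^2-1)d$. There the density of $\cN(0,\Id_d)$ with
respect to $\cN(0,\rho^2\Id_d)$ is
\[
\rho^d\,e^{-(1-\rho^{-2})\norm{g}_2^2/2}\le e^{d(\rho-1)-d(\rho^2-1)/2}=e^{-t^2/2},
\]
where we used $\log\rho\le\rho-1$. Integrate this bound over the event against
$\cN(0,\rho^2\Id_d)$.
\end{proof}

\begin{proof}[Proof of \eqref{eq:proba}]
Each $X_{:j}^\top E/(\sigma^*\sqrt n)$ is a standard Gaussian vector in $\R^q$. By
\eqref{eq:lambda}, $\cA$ says that these $p$ vectors have norm at most
$\sqrt q+A\sqrt{\log p}$, so $\bbP(\cA^c)\le p\cdot p^{-A^2/2}$. For $\cB$, apply
Lemma~\ref{lem:chi} to $E/\sigma^*$ with $d=nq$ and $t=\sqrt{nq/12}$, and note that
$1/\sqrt2<1-1/\sqrt{12}$ and $1+1/\sqrt{12}<2$.
\end{proof}

\section{Fewer tasks than samples}\label{app:few}

This appendix is not needed for the results of \citet{MBGS20}. It adds the one case left
out of Proposition~\ref{prop:mv}, using the polar factor of the noise as in
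\citet{Molstad22}. We rely on \citet[Lemma~2.2]{DG03}: if $\Pi$ is the orthogonal
projector on a uniformly random $q$-dimensional subspace of $\R^n$, $q<n$, and
$\norm{x}_2^2=n$, then $\bbP(\norm{\Pi x}_2^2\ge\beta q)\le e^{q(1-\beta+\log\beta)/2}$ for
all $\beta>1$. Taking $\sqrt\beta=1+t/\sqrt q$ and using $\log\beta\le2(\sqrt\beta-1)$, we
get
\begin{equation}\label{eq:jl}
\bbP\big(\norm{\Pi x}_2>\sqrt q+t\big)\le e^{-t^2/2},\qquad t\ge0.
\end{equation}

\begin{proposition}
Let $q<n$ and let $\Bh$ solve \eqref{pb:mv}. Under Assumptions~\ref{as:noise},
\ref{as:inco} and~\ref{as:res}, \eqref{eq:rate} and \eqref{eq:supp} hold with probability
at least $1-p^{1-A^2/2}-p^{1-A^2}$.
\end{proposition}

\begin{proof}
The proof of \eqref{H2} in Proposition~\ref{prop:mv} did not use $q\ge n$. Almost surely
$E$ has rank $q$. Then $Q=E(E^\top E)^{-1/2}$ satisfies $\norm{Q}_2=1$ and
$\ip{Q}{E}=\norm{E}_*$, and $\Pi=QQ^\top$ projects on the range of $E$, which is uniformly
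distributed. By \eqref{eq:jl} with $t=A\sqrt{2\log p}$, with probability at least
$1-p^{1-A^2}$,
\[
\norm{X^\top Q}_{2,\infty}=\max_j\norm{\Pi X_{:j}}_2
\le\sqrt q+A\sqrt{2\log p}\le\tfrac12q\sqrt n\,\lambda .
\]
On this event, since $\norm{\Eh}_*\ge\ip{Q}{\Eh}$, comparing $\Bh$ with $B^*$ gives
\[
\lambda\big(\norm{\Bh}_{2,1}-\norm{B^*}_{2,1}\big)
\le\frac{\norm{E}_*-\norm{\Eh}_*}{q\sqrt n}
\le\frac{\ip{X^\top Q}{\Delta}}{q\sqrt n}
\le\frac\lambda2\norm{\Delta}_{2,1}.
\]
This is \eqref{H1}. Intersect with $\cA$ and apply Lemma~\ref{lem:main}.
\end{proof}

\end{document}
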